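# Exact minimax and adaptive quadratic error of the conditional hazard function for locally symmetric functional designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean squared error in estimating the conditional hazard function at a point $x$ of an infinite-dimensional Hilbert space, from possibly right-censored data. The law of the covariate is assumed to have regular finite-dimensional conditional densities and small high coordinates, and to be locally symmetric about $x$. The hazard is Hölder of order $s$ in the covariate with constant $L$, and the censoring law has the same order of smoothness. For every $s>0$ we prove that the minimax error is equivalent to $(c_sL\rho_n^s)^2$. Here $\rho_n$ is the radius of the ball of probability $1/n$, and $c_s$ solves an extremal problem on $[-1,1]$, explicitly for $s\le2$ and for all integers. One estimator, which uses neither $s$ nor $L$, attains this value for every $s\notin\{4,6,8,\dots\}$. At the excluded orders exact adaptation is impossible, and the same estimator pays the least possible price. The law of the covariate must be known, except for a class of Gaussian laws and a class of laws with independent coordinates.

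**Key words:** conditional hazard function, functional variable, mean squared error, exact minimax constant, adaptation.

**AMS 2010 Mathematics Subject Classification:** 62G05, 62G20, 62N02.

**Résumé.** Pour une covariable hilbertienne de loi régulière et localement symétrique, nous calculons l'équivalent exact du risque quadratique minimax de la fonction de hasard conditionnelle, à tout ordre de régularité $s>0$. L'adaptation exacte est possible sauf pour $s=4,6,8,\dots$

## 1. Introduction

In many lifetime studies the explanatory variable is a curve. Kernel estimation of the conditional hazard function in this setting began with Ferraty et al. (2008). Its bias and variance were computed by Quintela-del-Río (2008) and Rabhi et al. (2013), and a nearest neighbour version was studied by Attouch and Belabed (2014).

Massim and Mechab (2016) introduced a local linear estimator. The main theorem of Merouan et al. (2018) gives its quadratic error, to first order, as
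$$(B_Hh_H^2+B_Kh_K^2)^2+\frac{V}{nh_H\phi_x(h_K)},\tag{1}$$
where $\phi_x$ is the small ball probability. Goutal et al. (2022) added asymptotic normality under mixing. Formula (1) describes one estimator at smoothness two. It does not tell us the smallest attainable error.

For functional regression and conditional distribution functions, lower bounds and optimal rates were obtained by Mas (2012), Chagny and Roche (2014) and Meister (2016). Gaïffas (2005) treated real designs with similarly small balls. Jirak et al. (2025) gave upper bounds for functional local polynomials of any degree. Birke and Greger (2025) reduced the bias of functional kernel estimators, and Okuno and Shimodaira (2020) extrapolated nearest neighbour estimates to radius zero in finite dimension. We know of no published exact minimax constant for a functional covariate at a general order of smoothness.

We obtain this constant for every $s>0$, together with the exact cost of not knowing $s$. For symmetric designs and $s=2$, the resulting error is at most a quarter of the worst-case value of (1), whatever the bandwidths. For $s>2$ it is of smaller order. The setting is narrower than a general semi-metric space: we work in a Hilbert space, under the regularity and local symmetry assumptions (H1)–(H3) below.

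Several tools are classical. The link between exact constants and optimal recovery goes back to Korostelev (1993) and Donoho (1994). Optimal linear rules come from Smolyak's lemma (see Micchelli and Rivlin, 1977). The extremal function for integer $s$ is Louboutin's perfect B-spline (see Schoenberg, 1971). Our selection rule is a variant of that of Lepski (1990), and the lower bound for adaptation follows the idea of Brown and Low (1996).

Two steps reduce the functional problem to a problem on the line with no loss in the constant. For the lower bound, radial extension does not increase any Hölder seminorm. Related positivity results for traces of matrix functions are due to Heinävaara (2023). For the upper bound, very small dilations of a ball reveal all the required radial derivatives.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

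## 2. Model, Notation and Assumptions

### 2.1. Model and assumptions

Let $\mathcal F$ be a real separable Hilbert space of infinite dimension. The covariate $X$ has law $P$. The lifetime $Y\ge0$ and the censoring time $Y^c\in[0,\infty]$ are independent given $X$. We observe $n$ independent copies of $(X,T,1_{\{Y\le Y^c\}})$, where $T=\min(Y,Y^c)$. Let $h^z$ be the hazard function of $Y$ given $X=z$, and let $G^z(u)=\mathbb P(Y^c\ge u\mid X=z)$. We estimate $h^x(y)$ for fixed $x\in\mathcal F$ and $y\ge0$.

Write $s=k+\gamma$, with $k$ an integer and $0<\gamma\le1$. For a $k$ times Fréchet differentiable function on a convex set, put
$$[g]_s=\sup_{z\ne z'}\frac{\|D^kg(z)-D^kg(z')\|}{\|z-z'\|^\gamma}.$$
By a theorem of Banach (1938), the norm of a symmetric multilinear form $A$ on a Hilbert space equals $\sup_{\|v\|\le1}|A[v,\dots,v]|$.

Fix $\alpha\in(0,1]$ and $M\ge\max(1,4L)$. The class $\Sigma(s,L)$ consists of the models which satisfy, on the ball $\|z-x\|<1$ and for all $u,u'\in[0,y+1]$ and $0\le j\le k$,
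$$[h^\cdot(u)]_s\le L,\qquad \|D^jh^z(u)\|\le M,\qquad |h^z(u)-h^z(u')|\le M|u-u'|^\alpha,$$
$$[G^\cdot(u)]_s\le M,\qquad \|D^jG^z(u)\|\le M,\qquad G^z(u)\ge1/M.$$
Uncensored data correspond to $G=1$.

Let $B(r)$ be the closed ball with centre $x$ and radius $r$. Set
$$\phi_x(r)=P(B(r)),\qquad \rho(q)=\inf\{r:\phi_x(r)\ge q\},\qquad \rho_n=\rho(1/n).$$
Let $P^\circ$ be the largest measure that lies below both $P$ and the law of $2x-X$. Define $\rho^\circ$ from $P^\circ$ as $\rho$ is defined from $P$.

For an orthonormal basis $(e_j)$, let $\Pi_J$ be the projection on $E_J=\mathrm{span}(e_1,\dots,e_J)$. We assume the following, for some basis, some $\kappa\ge1$ and all large $J$.

**(H1)** We have $\phi_x(1)>0$. Given $(I-\Pi_J)(X-x)=v$ with $\|v\|\le1$, the vector $\Pi_J(X-x)$ has a density on the unit ball of $E_J$, and on that ball $p(u\mid v)\le\exp(J^\kappa\|u-u'\|)\,p(u'\mid v)$.

**(H2)** $\mathbb P(\|(I-\Pi_J)(X-x)\|>J^{-1/\kappa})\le\exp(-J^{1/\kappa})$.

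**(H3)** $\rho^\circ(q)/\rho(q)\to1$ as $q\to0$.

We consider three states of knowledge about $P$.

**(D1)** $P$ is known.

**(D2)** $P$ is Gaussian, with unknown mean $\mu$ and unknown covariance $\Gamma$. The eigenvalues of $\Gamma$ satisfy $\lambda_j\ge cj^{-\tau}$ and $\sum_{j>J}\lambda_j=O(J^{-1/\tau})$ for some $c,\tau>0$. The vector $x-\mu$ lies in the Cameron–Martin space.

**(D3)** The basis is known, and the coordinates $\langle X-x,e_j\rangle$ are independent with unknown laws. The $j$-th has a positive density $\nu_j$ on $[-1,1]$, and $\log\nu_j$ has Lipschitz constant $O(j^\tau)$ for some $\tau$.

*Comments on the assumptions.* (H1) and (H2) describe designs whose coordinates decay polynomially. They require neither independence nor a formula for $\phi_x$. Assumption (H3) is a local symmetry condition, as is the last part of (H3) in Merouan et al. (2018). It holds when $P$ is symmetric about $x$. Lemma 4 shows that (D2) implies (H1)–(H3). The points covered by (D2) are dense in $\mathcal F$, but they form a $P$-null set.

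We now define the constants. For a function $f$ on an interval, put
$$[f]^*_s=\inf_{a\in\mathbb R}[f+at^s]_s\ \text{ if $s$ is an even integer},\qquad [f]_s^*=[f]_s\ \text{ otherwise}.$$
Let $\mathcal K_s$ be the space of even $f\in C^k[-1,1]$ with $[f]_s<\infty$ and $f(1)=\dots=f^{(k)}(1)=0$. Set
$$c_s=\sup\{f(0):f\in\mathcal K_s,\ [f]_s\le1\},\qquad c_s^*=\sup\{f(0):f\in\mathcal K_s,\ [f]^*_s\le1\}.$$
By Lemma 3 below, we may fix numbers $a_j(s)$ such that, for all even $f\in C^k[-1,1]$,
$$\Lambda_sf:=f(0)-\sum_{j=0}^ka_j(s)f^{(j)}(1)\quad\text{satisfies}\quad|\Lambda_sf|\le c_s^*[f]_s^*.\tag{2}$$

### 2.2. The estimator

In this construction and in the proofs we translate the data so that $x=0$. Put $\ell=\log\log n$ and
$$J=\lceil e^{\ell^2}\rceil,\qquad\varepsilon=e^{-\ell^3},\qquad b=1/\lceil e^{\ell^4}\rceil,\qquad q=b^{-6}/n,\qquad\eta=1/\lceil\sqrt\ell\,\rceil.$$
Split the data into three subsamples of size $\lfloor n/3\rfloor$. We first construct a $J$-dimensional space $E$ with projection $\Pi$, a radius $r$, a symmetric random vector $Z\in E\cap B(r)$, and weights $w_{t,v}$ for $t\ge1$ and $v\in E$.

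*Case (D1).* Take $E=E_J$ and $r=\rho^\circ(q)$. Let $Z+\xi$ have law $P^\circ(\cdot\mid B(r))$, with $Z\in E$ and $\xi\perp E$. Let $w_{t,v}$ be the density of $tZ+v+\xi$ with respect to $P$.

*Cases (D2) and (D3).* The first subsample provides an estimate $\hat p$ of the density of $\Pi X$, and a set $\mathcal G\subset E$.

- In (D2), $E$ is spanned by the first $J$ eigenvectors of the sample covariance, $\hat p$ is the fitted Gaussian density on $E$, and $\mathcal G=E$.
- In (D3), $E=E_J$ and $\hat p=\prod_{j\le J}\hat\nu_j$, where $\hat\nu_j$ is the histogram on $[-1,1]$ with bins of width $b$. Here $\mathcal G=\{u:\hat\nu_j(u_j)\ge qb\text{ for all }j\le J\}$.

Put $\hat p^\circ(u)=\min\{\hat p(u),\hat p(-u)\}1_{\{u,-u\in\mathcal G\}}$. Let $r$ be the smallest radius with $\int_{\|u\|\le r}\hat p^\circ=q$, and let $Z$ have density $\hat p^\circ/q$ on that ball. If $p_{t,v}$ is the density of $tZ+v$, set
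$$w_{t,v}(z)=(p_{t,v}/\hat p)(\Pi z)\,1_{B(4r)}(z),\qquad 0/0=0.$$

From the second subsample, compute the occurrence/exposure ratios and their differences:
$$\hat\theta(t)=\frac{\sum_iw_{t,0}(X_i)\,1_{\{Y_i\le Y_i^c,\ y\le T_i\le y+b\}}}{\sum_iw_{t,0}(X_i)\int_y^{y+b}1_{\{T_i\ge u\}}du},\qquad \hat d_j=\varepsilon^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\hat\theta(1+i\varepsilon).\tag{3}$$
Set $\hat h_\sigma=\sum_ja_j(\sigma)\hat d_j$. Let $\hat\sigma$ be the first point $\sigma$ of the grid $\eta,2\eta,\dots$ at which
$$|\hat h_\sigma-\hat h_{\sigma+\eta}|>r^{\sigma+\eta/2}\quad\text{or}\quad\sigma\ge\ell.\tag{4}$$
The estimator $\hat h^x(y)$ is $\hat h_{\hat\sigma}$ truncated to $[0,\log n]$. It does not depend on $s$, $L$, $M$ or $\alpha$. Undefined quantities are set to zero. The third subsample is used only in Theorem 3(b).

## 3. Results

### 3.1. Main results: mean squared convergence

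For an estimator $\tilde h$, write $\mathcal R_n(\tilde h;s,L)=\sup_{\Sigma(s,L)}\mathbb E[\tilde h-h^x(y)]^2$.

**Theorem 1.** *Assume (H1)–(H3) and one of (D1)–(D3). Let $s>0$ and $L>0$.*

*(a) The minimax quadratic error satisfies*
$$\inf_{\tilde h}\mathcal R_n(\tilde h;s,L)=(1+o(1))\,(c_sL\rho_n^s)^2.$$
*In cases (D2) and (D3) this value is attained without knowledge of $P$.*

*(b) The estimator of Section 2.2 satisfies*
$$\mathcal R_n(\hat h^x(y);s,L)=(1+o(1))\,(c_s^*L\rho_n^s)^2.$$
*It is therefore asymptotically minimax, constant included, for every $s\notin\{4,6,8,\dots\}$.*

*(c) If $s\in\{4,6,8,\dots\}$, then $c_s^*>c_s$. Every estimator which attains the minimax rate on $\Sigma(s',L)$ for some $s'>s$ satisfies $\mathcal R_n(\tilde h;s,L)\ge(1-o(1))(c_s^*L\rho_n^s)^2$.*

**Proposition 1.** *We have $c_s=1$ for $s\le1$, and $c_s=s^{-1}\big(1+2^{(2-s)/(s-1)}\big)^{1-s}$ for $1<s\le2$. For every integer $s\ge1$,*
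$$c_s=\frac1{s!}\Big(1+2\sum_{j=1}^{\lfloor s/2\rfloor}(-1)^j\cos^s\frac{j\pi}{s+1}\Big).$$
*Moreover, $c_s^*=c_s$ if and only if $s\notin\{4,6,8,\dots\}$.*

**Comparison remark.** Let $P$ satisfy (H1)–(H2) and be symmetric about $x$. In Merouan et al. (2018), take both locating functions equal to $\pm\|z-x\|$, with the sign of the first coordinate of $z-x$. By symmetry and (7) below, their function $\chi_x$ equals $1/2$.

The two hazards $M/2\pm L\|z-x\|^2/2$ on the unit ball belong to $\Sigma(2,L)$. They give $B_K=\pm L/2$ in (1), with the same $B_H$. Here we read the sign before $h^x(y)$ in their bias as $+$, as in the decomposition which opens their proof. Their condition $n\phi_x(h_K)\to\infty$ forces $h_K\ge\rho_n$.

So, for any bandwidths, (1) is at least $L^2\rho_n^4/4$ for one of the two hazards. Theorem 1(b) gives $L^2\rho_n^4/16$ over the whole class, and no estimator does better. On smoother classes the order $\rho_n^4$ is replaced by $\rho_n^{2s}$.

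**Proof of Theorem 1.** Part (a) follows from Theorems 2(a) and 3 below. Part (b) follows from Theorem 3(a), applied at $s$ and at $s+1$, together with Theorem 2 and Proposition 1. Part (c) follows from Theorem 2(b) and Proposition 1, since $\rho_n\to0$. ∎

**Theorem 2.** *Assume (H1)–(H2). Let $\tilde h$ be any sequence of estimators, possibly depending on $P$.*

*(a) $\liminf\rho_n^{-2s}\mathcal R_n(\tilde h;s,L)\ge(c_sL)^2$.*

*(b) If $s$ is an even integer and $\mathcal R_n(\tilde h;s',L)=o(\rho_n^{2s})$ for some $s'>s$, the same holds with $c_s^*$.*

Its proof rests on two lemmas.

**Lemma 1.** *Under (H1)–(H2), there are $a,A>0$ with $(\log1/q)^{-A}\le\rho(q)\le(\log1/q)^{-a}$ for small $q$. If $q\to0$ and $0\le\log(q'/q)\le(\log1/q)^{o(1)}$, then $\rho(q')/\rho(q)\to1$.*

**Lemma 2.** *Let $f\in C^\infty(\mathbb R)$ be even and let $g(z)=f(\|z\|)$ on $\mathcal F$. Then $\sup\|D^mg\|\le\sup|f^{(m)}|$ for every $m$, and $[g]_s\le[f]_s$ for every $s>0$.*

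**Theorem 3.** *Under the assumptions of Theorem 1:*

*(a) $\limsup\rho_n^{-2s}\mathcal R_n(\hat h^x(y);s,L)\le(c_s^*L)^2$.*

*(b) If $s$ is an even integer, a modified estimator depending on $s$ satisfies the same bound with $c_s$.*

Call a quantity *negligible* if it is $O((\log n)^{-K})$ for every $K$, uniformly over $\Sigma(s,L)$. For all $c,K>0$, the numbers $J^{-c}$, $J^K\varepsilon^c$ and $\varepsilon^{-K}b^c$ are negligible. By Lemma 1, a negligible quantity is $o(\rho_n^K)$ for every $K$. The letter $C$ denotes constants which depend neither on $n$ nor on the member of $\Sigma(s,L)$.

Theorem 3 follows from the next four lemmas.

**Lemma 3.** *Coefficients satisfying (2) exist, and so do coefficients $a_j'(s)$ satisfying (2) with $c_s[f]_s$ on the right. The $a_j(s)$ are bounded when $s$ is bounded. If $s$ is not an integer, then*
$$\sup\{|\Lambda_\sigma f|:f\text{ even},\ [f]_s\le1\}\le c_s+o(1)\quad\text{as }\sigma\to s.$$

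**Lemma 4.** *(D2) implies (H1)–(H3). Under the assumptions of Theorem 1, the following holds given the first subsample, outside an event of negligible probability.*

*We have $r/\rho_n\to1$ uniformly. There is a vector $\xi$, defined jointly with $Z$, such that $\|\xi\|\le r$ and $\mathbb E\|\xi\|$ is negligible. For fixed $K$, and for $t-1\le K\varepsilon$ and $\|v\|\le K\varepsilon$, the weight $w_{t,v}$ lies in $[0,2/q]$, vanishes outside $B(4r)$, and satisfies*
$$|\mathbb E[w_{t,v}(X)\psi(X)]-\mathbb E\psi(tZ+v+\xi)|\le Cb^{\gamma/2}\tag{5}$$
*whenever $|\psi|\le1$ and $[\psi]_\gamma\le1$ on $B(4r)$.*

In Lemmas 5 and 6 we condition on such a first subsample. Call a function *regular* if its derivatives of order at most $k$ and its seminorm $[\cdot]_s$ are bounded by $C$ on $B(4r)$. Put
$$g(z)=h^z(y),\qquad R(z)=\frac1b\int_y^{y+b}G^z(u)\exp\Big(-\int_0^uh^z\Big)du.$$
Both functions are regular, and $R\ge1/C$. For a regular function $\omega\ge1/C$, define
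$$R_\omega=R/\omega,\qquad\theta(t)=\frac{\mathbb E[(gR_\omega)(tZ)]}{\mathbb E[R_\omega(tZ)]}.$$
The function $\theta$ is even and $\theta(0)=h^x(y)$.

**Lemma 5.** *On $[-1,1]$ we have $[\theta]_\sigma\le Cr^\sigma$ for all $\sigma\le s$, and $[\theta]_s^*\le(L+o(1))r^s$. If $s$ is an integer and the derivatives of $R_\omega|_E$ at $0$ of orders $1,\dots,k$ are $O(r)$, then also $[\theta]_s\le(L+o(1))r^s$.*

**Lemma 6.** *Compute (3) with the weights $w_{t,0}/\omega$. Outside an event of negligible probability, $\max_{j\le k}|\hat d_j-\theta^{(j)}(1)|$ is negligible.*

### 3.2. An example

Let $X$ be a standard Wiener process in $L^2[0,1]$. Let $x$ be absolutely continuous, with $x(0)=0$ and $x'\in L^2$. Then (D2) holds, and $\log\phi_x(r)\sim-1/(8r^2)$ (see Li and Shao, 2001). Hence, for every $s>0$,
$$\inf_{\tilde h}\mathcal R_n(\tilde h;s,L)\sim\frac{c_s^2L^2}{(8\log n)^s}.$$
The first integer values of the constant are $c_1=1$, $c_2=1/4$ and $c_3=(2-\sqrt2)/12$.

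## 4. Proofs

We shall twice use the following standard approximation.

**(A)** Let $|\chi(u)-\chi(u')|\le2e+\lambda|u-u'|^\beta$ on a symmetric interval, with $0<\beta\le1$. Then $\chi_1(u)=e+\inf_{u'}\{\chi(u')+\lambda|u-u'|^\beta\}$ satisfies $[\chi_1]_\beta\le\lambda$ and $|\chi-\chi_1|\le e$. If $\chi$ is even or odd, the corresponding part of $\chi_1$ has the same two properties.

**Proof of Theorem 2.** Take $f\in\mathcal K_s$ and $a\in\mathbb R$ with $[f+at^s]_s\le1$ and $f(0)>0$. In part (a) the term $at^s$ is absent. In part (b), $f^{(s)}$ has mean zero on $[-1,1]$, so $|a|s!\le1$. In both cases the seminorm bound remains true on $\mathbb R$ when $f$ is extended by zero.

Convolve $f$ with a smooth even probability density on $[-e,e]$, and apply the rescaling $f\mapsto(1+e)^{-s}f((1+e)\,\cdot)$. This keeps the bound, and changes $f(0)$ arbitrarily little as $e\to0$. We may thus assume that $f$ is smooth and vanishes for $|t|\ge1$.

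Let $r=\rho(1/(n\log n))$, so that $r\sim\rho_n$ by Lemma 1. The event $\Omega$ that $\|X_i\|\ge r$ for all $i$ has probability at least $1-1/\log n$. Put $\psi(z)=Lr^sf(\|z\|/r)$. By Lemma 2, $\sup\|D^j\psi\|=O(r^{s-j})\to0$ for $j\le k$. We use uncensored models whose hazards are constant in time.

(a) By Lemma 2, the hazards $M/2\pm\psi$ belong to $\Sigma(s,L)$ for large $n$. The two laws of the sample agree on $\Omega$. The average of the two risks is therefore at least $\mathbb P(\Omega)\psi(0)^2$. Let $f(0)$ approach $c_s$.

(b) Put $h_0(z)=M/2+La\min(\|z\|,1)^s$ and $h_1=h_0+\psi$. On the unit ball, $h_0-M/2$ is a polynomial of degree $s$ whose derivatives of all orders are bounded by $L\le M/4$. Hence $h_0\in\Sigma(s',L)$. Lemma 2, applied to $f+at^s$, gives $h_1\in\Sigma(s,L)$ for large $n$. The two laws agree on $\Omega$, so the triangle inequality on $\Omega$ gives
$$\big(\mathbb E_1[\tilde h-h_1(0)]^2\big)^{1/2}\ge\mathbb P(\Omega)^{1/2}\psi(0)-\big(\mathbb E_0[\tilde h-h_0(0)]^2\big)^{1/2}=(Lf(0)-o(1))\rho_n^s.$$
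Let $f(0)$ approach $c_s^*$. ∎

**Proof of Lemma 1.** In this proof $J$, $q$ and $r$ are free. Let $Q\le P$ be a measure carried by $B(r)$. Let $t\ge1$ and $v\in E_J$ satisfy $tr+\|v\|\le1$. Change variables in the conditional densities of (H1). This shows that the image $Q'$ of $Q$ under $z\mapsto t\Pi_Jz+v+(I-\Pi_J)z$ satisfies
$$Q'\le t^{-J}\exp\{J^\kappa((t-1)r+\|v\|)\}\,P.\tag{6}$$
Take $v=0$, $J=\lfloor r^{-1/\kappa}\rfloor$, and $Q$ the restriction of $P$ to $B(r)$. For $1<t\le2$ and small $r$ we obtain
$$\phi_x(tr)\ge e^{-1}\,t^{\lfloor r^{-1/\kappa}\rfloor}\phi_x(r).\tag{7}$$
With $t=2$ and $\phi_x\le1$, this gives the lower bound on $\rho(q)$.

By (H2), the event $\{\|\Pi_JX\|\le1,\ \|(I-\Pi_J)X\|\le J^{-1/\kappa}\}$ has probability at least $\phi_x(1)/2$ for large $J$. Contract the first $J$ coordinates by the factor $J^{-1/\kappa}$ and use (H1):
$$\phi_x(2J^{-1/\kappa})\ge J^{-J/\kappa}e^{-J^\kappa}\phi_x(1)/2\ge\exp(-J^{\kappa+1}).$$
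This gives the upper bound on $\rho(q)$.

Finally, fix $t\in(1,2]$ and apply (7) with $r=\rho(q)$. The exponent is at least $(\log1/q)^{a/\kappa}-1$. So $\phi_x(t\rho(q))\ge q'$ for small $q$, which gives $\rho(q)\le\rho(q')\le t\rho(q)$. ∎

**Proof of Lemma 2.** A smooth even function is a smooth function of $u^2$ (Whitney, 1943), so $g$ is smooth. Let $m\ge1$, $\|z\|=r>0$ and $\|v\|=1$. To bound $|D^mg(z)[v,\dots,v]|$, we may assume that $\langle z,v\rangle\ge0$ and work in a three-dimensional space containing $z$ and $v$.

Let $\vartheta$ be uniform on the unit sphere of that space. Then $\langle z,\vartheta\rangle$ is uniform on $[-r,r]$. Hence $g(z)=\mathbb E\chi(\langle z,\vartheta\rangle)$, where $\chi(u)=(uf(u))'$. Put
$$H(u)=\mathbb E\big[\langle v,\vartheta\rangle^m\mid\langle z,\vartheta\rangle=ru\big].$$
Split $v$ into components parallel and orthogonal to $z$. The binomial formula gives
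$$H(u)=\sum_{0\le j\le m/2}\beta_ju^{m-2j}(1-u^2)^j,\qquad\beta_j\ge0.$$
We have $\chi^{(m)}(u)=uf^{(m+1)}(u)+(m+1)f^{(m)}(u)$. Parity and an integration by parts give
$$D^mg(z)[v,\dots,v]=\int_0^1H(u)\chi^{(m)}(ru)\,du=H(1)f^{(m)}(r)+\int_0^1(mH-uH')(u)\,f^{(m)}(ru)\,du.$$
The weights on the right are nonnegative, because
$$mH-uH'=\sum_{j\ge1}2j\beta_ju^{m-2j}(1-u^2)^{j-1}.$$
Their total mass is $(m+1)\int_0^1H\le(m+1)\mathbb E|\langle v,\vartheta\rangle|^m=1$. With Banach's theorem, and continuity at $z=0$, this proves the first claim.

Now let $[f]_s\le1$ and $d=\|z-z'\|>0$. By concavity, $u^\gamma\le2e+\lambda u$ for all $u\ge0$, where $2e=(1-\gamma)d^\gamma$ and $\lambda=\gamma d^{\gamma-1}$. Apply (A) to $f^{(k)}$ with $\beta=1$, mollify the approximant, and integrate it $k$ times from $0$. For any $e'>e$, this gives $f=f_1+f_2$ with $f_1,f_2$ smooth and even, $|f_1^{(k+1)}|\le\lambda$ and $|f_2^{(k)}|\le e'$. The first claim, applied to each part, yields
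$$\|D^kg(z)-D^kg(z')\|\le\lambda d+2e'.$$
The right side tends to $d^\gamma$ as $e'\to e$. ∎

**Proof of Theorem 3.** The estimators are truncated at $\log n$. Events of negligible probability therefore contribute a negligible amount to the risk, and we discard them. Truncation does not increase the error once $\log n\ge M$.

(a) Take $\omega=1$. By Lemmas 3 and 6, uniformly for $\sigma\le k+1$,
$$\hat h_\sigma-h^x(y)=-\Lambda_\sigma\theta+\text{negligible}.\tag{8}$$
Also $r^\eta\to0$, by Lemmas 1 and 4.

Let $\sigma$ be a grid point with $\sigma+\eta\le s$. The grid contains the integers, so $\lfloor\sigma\rfloor<\sigma+\eta\le\lfloor\sigma\rfloor+1$. By (2), both $\Lambda_\sigma$ and $\Lambda_{\sigma+\eta}$ vanish on even polynomials of degree at most $\lfloor\sigma\rfloor$.

Subtract from $\theta$ its Taylor polynomial of that degree at $0$. The remainder and its derivatives up to order $\lfloor\sigma\rfloor$ are bounded on $[-1,1]$ by $[\theta]_{\sigma+\eta}$. So (8) and Lemma 5 give, for large $n$ and uniformly in $\sigma$,
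$$|\hat h_\sigma-\hat h_{\sigma+\eta}|\le Cr^{\sigma+\eta}\le r^{\sigma+\eta/2}.$$
Thus $\hat\sigma\ge s_-$, where $s_-\le s<s_+$ are the grid points adjacent to $s$.

By (4), every grid point $\sigma\le\hat\sigma$ satisfies
$$|\hat h_{\hat\sigma}-\hat h_\sigma|\le r^{\sigma+\eta/2}/(1-r^\eta)=o(r^\sigma).\tag{9}$$
If $s$ is an integer, apply (9) with $\sigma=s_-=s$. Then (8), (2) and Lemma 5 bound the error by $(c_s^*L+o(1))r^s$.

If $s$ is not an integer, then either $\hat\sigma=s_-$, or $\hat h_{\hat\sigma}=\hat h_{s_+}+o(r^s)$ by (9). Since $s_\pm\to s$, Lemmas 3 and 5 and (8) bound the errors of both $\hat h_{s_-}$ and $\hat h_{s_+}$ by $(c_sL+o(1))r^s$. As $r\sim\rho_n$, part (a) follows.

(b) We first remove the local variation of $R$. For small $v\in E$, put $S(v)=\mathbb ER(Z+v+\xi)$. Let $\hat S(v)$ be the mean of
$$b^{-1}w_{1,v}(X_i)\int_y^{y+b}1_{\{T_i\ge u\}}du$$
over the third subsample. In orthonormal coordinates on $E$, with $\Delta_\varepsilon^\beta$ the mixed forward difference of step $\varepsilon$, define
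$$\hat R(u)=\sum_{|\beta|\le k}\varepsilon^{-|\beta|}\Delta_\varepsilon^\beta\hat S(0)\,\frac{u^\beta}{\beta!}.$$
This uses at most $(J+1)^k$ values of $v$. Each $\hat S(v)$ has variance at most $C/(nq)=Cb^6$. By (5), Chebyshev's inequality and a union bound, all of them equal $S(v)+O(b^{1/2})$, outside an event of negligible probability.

Since $\gamma=1$, it follows that $\partial^\beta\hat R(0)=\partial^\beta S(0)+O(\varepsilon)$. Moreover $\|D^jS(0)-D^jR(0)|_E\|\le Cr$, and $J^k\varepsilon$ is negligible. Hence
$$\|D^j(\hat R-R|_E)(0)\|\le Cr,\qquad0\le j\le k.$$
So $\omega=\hat R\circ\Pi$ is regular and bounded below on $B(4r)$. On $E$ we have $R_\omega-1=(R-\hat R)/\hat R$, so the last condition of Lemma 5 holds.

Compute (3) with the weights $w_{t,0}/\omega$, and truncate $\sum_ja_j'(s)\hat d_j$ to $[0,\log n]$. Apply Lemmas 3, 5 and 6 given the first and third subsamples. The error is at most $c_s[\theta]_s+\text{negligible}\le(c_sL+o(1))r^s$. ∎

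**Proof of Lemma 3.** For $f\in\mathcal K_s$, Taylor's formula at $1$ gives $|f(0)|\le[f]_s$. Also $[f]_s\le2[f]_s^*$, because $f^{(s)}$ has mean zero when $s$ is even. So $c_s\le c_s^*\le2$.

By the Hahn–Banach theorem, the functional $f\mapsto f(0)$ on $\mathcal K_s$ extends to a linear functional $\Lambda_s$ on all even $f$ with $[f]_s<\infty$, bounded by $c_s^*[f]_s^*$. The difference $f(0)-\Lambda_sf$ vanishes on $\mathcal K_s$. It is therefore a linear combination of $f(1),\dots,f^{(k)}(1)$, which is (2). The same argument gives $a_j'(s)$.

Apply (2) to fixed even polynomials $f_i$ with $f_i^{(j)}(1)=1_{\{i=j\}}$ for $j\le k$. This bounds $a_i(s)$ on $k<s\le k+1$.

For $\sigma,s\in(k,k+1)$, let $N(\sigma,s)$ denote the supremum in the lemma, and let $e=\max_{0\le d\le2}|d^{s-k}-d^{\sigma-k}|$. By (A), every even $f$ with $[f]_s\le1$ is a sum $f_1+f_2$ of even functions with $[f_1]_\sigma\le1$ and $|f_2^{(j)}|\le e$ for $j\le k$. The same holds with $s$ and $\sigma$ exchanged. Testing on $\mathcal K_\sigma$ shows that $c_\sigma\le N(s,\sigma)$. Therefore
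$$N(\sigma,s)\le c_\sigma+Ce\le N(s,\sigma)+Ce\le c_s+2Ce,$$
and $e\to0$ as $\sigma\to s$. ∎

**Proof of Lemma 4.** We use three facts on Gaussian measures (see Li and Shao, 2001).

- A Gaussian vector $V$ with $\mathbb E\|V\|^2\le\sigma^2$ satisfies $\mathbb P(\|V\|>\sigma(1+u))\le e^{-u^2/2}$.
- Shifting a centred Gaussian law does not increase the mass of a centred ball (Anderson).
- Under a centred Gaussian law, a centred ball and a symmetric slab are nonnegatively correlated (Khatri–Šidák).

*(D2) implies (H1)–(H3).* Use the eigenbasis of $\Gamma$. The log-density of $\Pi_JX$ has gradient at most $(1+\|\mu\|)/\lambda_J$ on the unit ball, and $P$ has full support. This gives (H1). Since $\langle\mu,e_j\rangle^2\le C\lambda_j$, we have $\mathbb E\|(I-\Pi_J)X\|^2=O(J^{-1/\tau})$. The first fact gives (H2) for large $\kappa$.

Let $P_0$ be the centred law. The laws of $X$ and $-X$ have $P_0$-densities $\exp(\pm\zeta-\mathbb E_0\zeta^2/2)$, where $\zeta$ is a measurable linear functional. By the other two facts,
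$$P^\circ(B(r))\ge c\,P_0(B(r)\cap\{|\zeta|\le1\})\ge c'P_0(B(r))\ge c'\phi_x(r).$$
Lemma 1 now gives (H3).

*Case (D1).* We have $r\sim\rho_n$ by (H3) and Lemma 1. The law of $Z+\xi$ is at most $P/q$. So (6) gives $w_{t,v}\le2/q$, and (H2) gives $\mathbb E\|\xi\|\le J^{-1/\kappa}+q^{-1}\exp(-J^{1/\kappa})$. The left side of (5) is zero.

*Cases (D2) and (D3).* Let $X$ be independent of the first subsample, and let $p$ be the density of $\Pi X$ on the unit ball $\mathbb B$ of $E$. We claim that, for some $c,K'>0$ and outside an event of negligible probability:

1. $\log p$ is $J^{K'}$-Lipschitz on $\mathbb B$.
2. $|\hat p/p-1|\le\sqrt b$ at all points of $\mathbb B$ within distance $\sqrt\varepsilon$ of $\mathcal G$.
3. $\int_{\mathbb B\setminus\mathcal G}p\le4Jbq$.
4. $X=\Pi X+A\Pi X+\xi'$, where $\|A\|\le b$, $\xi'$ is independent of $\Pi X$, and $\mathbb P(\|\xi'\|>J^{-c})\le n^{-2}$.

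In (D3), property 1 is immediate, and property 4 holds with $A=0$ by (H2). Let $\bar\nu_j$ be the average of $\nu_j$ over the bins, so that $\bar\nu_j/\nu_j=1+O(J^\tau b)$. By Chebyshev's inequality, the bound
$$|\hat\nu_j-\bar\nu_j|\le b\max(\bar\nu_j,qb)$$
fails on a given bin with probability at most $C/(nqb^4)=Cb^2$. It therefore holds on all $2J/b$ bins with probability $1-O(Jb)$.

On this event, $\bar\nu_j(u_j)\ge qb/4$ within distance $\sqrt\varepsilon$ of $\mathcal G$. There $\hat p/p=1+O(J^{\tau+1}b)$, which gives property 2. At a point of $\mathbb B\setminus\mathcal G$, some $j\le J$ has $\nu_j(u_j)\le2qb$. This gives property 3.

In (D2), Markov's inequality gives $\|\hat\mu-\mu\|+\|\hat\Gamma-\Gamma\|\le n^{-1/3}$ with probability $1-O(n^{-1/3})$. The numbers $J$, $1/\lambda_J$ and $1/b$ are $n^{o(1)}$. By Weyl's inequality, the compressions $\Gamma_E$ and $\hat\Gamma_E$ to $E$ are both at least $\lambda_J/2$. This gives property 1, and also $|\log(\hat p/p)|\le CJ\lambda_J^{-2}n^{-1/3}$ on $\mathbb B$, hence property 2. Property 3 is void.

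Take $A=(I-\Pi)\Gamma\Pi\,\Gamma_E^{-1}$. Then $\xi'$ is Gaussian and independent of $\Pi X$. Since $(I-\Pi)\hat\Gamma\Pi=0$, we have $\|A\|\le2n^{-1/3}/\lambda_J\le b$. For $m=\lfloor J^{1/(2\tau)}\rfloor$,
$$\|(I-\Pi)\Pi_m\|\le\|(I-\Pi)\Gamma\|/\lambda_m\le(\lambda_{J+1}+2n^{-1/3})/\lambda_m\le CJ^{-1/2}.$$
So $\mathbb E\|\xi'\|^2\le C(J^{-1}+m^{-1/\tau}+b^2)$. The Gaussian tail bound completes property 4.

We now deduce the lemma. The image of $P^\circ$ under $\Pi$ has density at most $\min\{p(u),p(-u)\}$. By properties 2 and 3, $r\le\rho^\circ(3q)$. Conversely $\mathbb P(\|\Pi X\|\le r)\ge q/2$, so property 4 gives $\phi_x(r+b+J^{-c})\ge q/4$. Hence $r\sim\rho_n$ by (H3) and Lemma 1.

For $u\in\mathcal G$ with $\|u\|\le r$, properties 1 and 2 give $\hat p(u)\le2\hat p(tu+v)$. Thus $w_{t,v}\le2/q$. Finally, take $\xi=\xi'1_{\{\|\xi'\|\le J^{-c}\}}$, independent of $Z$. We have
$$\mathbb E[w_{t,v}(X)\psi(X)]=\int p_{t,v}(u)\frac{p(u)}{\hat p(u)}\,\mathbb E\big[(\psi1_{B(4r)})(u+Au+\xi')\big]du.$$
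By properties 2 and 4, this equals $\mathbb E\psi(tZ+v+\xi)+O(\sqrt b+b^\gamma+n^{-2})$. ∎

**Proof of Lemma 5.** Put $V(t)=g(tZ)-g(0)$ and $W(t)=R_\omega(tZ)/\mathbb ER_\omega(tZ)$. Then
$$\theta=g(0)+\mathbb E[VW],\qquad W\ge0,\qquad\mathbb EW(t)=1.$$
Since $\|Z\|\le r$, we have for $j\le k$
$$|V^{(j)}|+|W^{(j)}|\le Cr^j,\qquad[V]_s\le Lr^s,\qquad[W]_s\le Cr^s,\qquad|V|\le Cr^{\min(s,1)}.$$
By Leibniz's formula, an increment of $\theta^{(j)}$ over a distance $d\le2$ is at most $Cr^j(rd)^{\min(1,s-j)}$. As $rd\le1$, this gives $[\theta]_\sigma\le Cr^\sigma$ for $\sigma\le s$.

Suppose that $s$ is not an integer, and expand an increment of $\theta^{(k)}$ over a distance $d$. The increment of $V^{(k)}$, multiplied by $W$, contributes at most $Lr^sd^\gamma$. The increment of $W^{(k)}$, multiplied by $V$, contributes $o(r^s)d^\gamma$. All other terms are $O(r^{k+1}d)=o(r^s)d^\gamma$. So $[\theta]_s\le(L+o(1))r^s$.

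Suppose that $s$ is an integer. Almost everywhere,
$$\theta^{(s)}=\sum_{i=0}^s\binom si\mathbb E[V^{(i)}W^{(s-i)}].$$
The term $i=s$ is bounded by $Lr^s$, and the term $i=0$ is $O(r^{s+1})$. Each other term has Lipschitz constant $O(r^{s+1})$, so it equals its value at $0$ up to $O(r^{s+1})$. Hence $[\theta+at^s]_s\le Lr^s+Cr^{s+1}$ for some $a$. This is the claim for even $s$. For odd $s$, the function $\theta$ is the even part of $\theta+at^s$, so it obeys the same bound.

Under the last condition of the lemma, $W^{(j)}(0)=O(r^{j+1})$ for $1\le j\le k$. The values at $0$ of the middle terms are then $O(r^{s+1})$, and we may take $a=0$. ∎

**Proof of Lemma 6.** Divide the numerator and the denominator in (3) by $b\lfloor n/3\rfloor$. Given $X=z$, an uncensored death has subdensity $h^z(u)\mathbb P(T\ge u\mid X=z)$. By (5) and the Hölder condition in time, the two means are
$$\mathbb E(gR_\omega)(tZ+\xi)+O(b^\alpha+b^{\gamma/2})\qquad\text{and}\qquad\mathbb ER_\omega(tZ+\xi)+O(b^{\gamma/2}).$$
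Both variances are at most $C/(nqb)=Cb^5$. Put
$$\tilde\theta(t)=\frac{\mathbb E(gR_\omega)(tZ+\xi)}{\mathbb ER_\omega(tZ+\xi)}.$$
Its denominator is at least $1/C$. By Chebyshev's inequality, with probability $1-O(b^3)$,
$$\hat\theta(1+i\varepsilon)=\tilde\theta(1+i\varepsilon)+O(b^\alpha+b^{\gamma/2}),\qquad0\le i\le k.$$
For $j\le k$, regularity gives $[\tilde\theta^{(j)}]_\gamma\le C$ on $[0,2]$ and $|\tilde\theta^{(j)}(1)-\theta^{(j)}(1)|\le C(\mathbb E\|\xi\|)^\gamma$. The $j$-th difference quotient of $\tilde\theta$ is an average of $\tilde\theta^{(j)}$ over $[1,1+j\varepsilon]$. Therefore
$$|\hat d_j-\theta^{(j)}(1)|\le C\big\{\varepsilon^{-k}(b^\alpha+b^{\gamma/2})+\varepsilon^\gamma+(\mathbb E\|\xi\|)^\gamma\big\},$$
which is negligible. ∎

**Proof of Proposition 1.** *Orders $s\le2$.* For $s\le1$ we have $f(0)\le1$, with equality for $1-|u|^s$. For $1<s\le2$, the derivative $f'$ is odd and vanishes at $1$. Hence
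$$|f'(u)|\le\min\{2^{\gamma-1}u^\gamma,(1-u)^\gamma\}\quad\text{on }[0,1].$$
The odd extension of the right side has $\gamma$-seminorm at most $1$, because $2^{\gamma-1}(u^\gamma+u'^\gamma)\le(u+u')^\gamma$. So $c_s$ is its integral over $[0,1]$, which is the stated value.

*Integer orders.* Let $m=\lfloor s/2\rfloor$. The positive zeros of the Chebyshev polynomial of the second kind $\mathsf U_s$ are $u_j=\cos(j\pi/(s+1))$, $1\le j\le m$. Let $\mathcal V$ be the span of the $m$ monomials $u^i$ with $i<s$ and $i\equiv s\pmod2$.

As $f$ ranges over $\mathcal K_s$, the restriction of $f^{(s)}$ to $(0,1)$ ranges over all bounded functions orthogonal to $\mathcal V$. Choose $K\in u^{s-1}+\mathcal V$ vanishing at $u_1,\dots,u_m$. By Descartes' rule of signs, $K$ exists, these zeros are simple, and there are no other positive zeros. Thus $\operatorname{sign}K=\operatorname{sign}\mathsf U_s$ on $(0,1)$. Taylor's formula at $1$ gives
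$$(s-1)!\,f(0)=(-1)^s\int_0^1u^{s-1}f^{(s)}=(-1)^s\int_0^1Kf^{(s)}.\tag{10}$$
The function $\operatorname{sign}\mathsf U_s$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $s$ (Korkin–Zolotarev; see DeVore and Lorentz, 1993, Chapter 3). So $f^{(s)}=(-1)^s\operatorname{sign}\mathsf U_s$ is admissible and maximizes (10). Integrating $u^{s-1}\operatorname{sign}\mathsf U_s$ over $(0,1)$ gives the formula for $c_s$.

*Comparison of the two constants.* By definition they agree unless $s$ is an even integer. For $s=2$ we have $K=u-1/2$ and $\int_0^1K=0$. Adding a constant to $f''$ does not change the last integral in (10), so $c_2^*=c_2$.

Let $s=2m\ge4$. We first show that $\int_0^1K>0$. Newton's interpolation formula gives $K(u)=2^{-s}\mathsf U_s(u)F(u^2)$, where $F(v)$ is the divided difference of $v^{m-1/2}$ at $u_1^2,\dots,u_m^2,v$. From $v^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(t+v)^{-1}dt$ we obtain
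$$F(v)=\frac1\pi\int_0^\infty\frac{t^{-1/2}}{t+v}\prod_{j=1}^m\frac t{t+u_j^2}\,dt.$$
In particular $F$ is positive and decreasing. The Chebyshev polynomial of the first kind $\mathsf T_{s+1}$ has derivative $(s+1)\mathsf U_s$, vanishes at $0$, equals $1$ at $1$, and is bounded by $1$. Integration by parts gives
$$(s+1)2^s\int_0^1K\ge F(1)-\big(F(0)-F(1)\big).$$
It remains to check that $F(1)/F(0)>1/2$.

This ratio is the mean of $t/(1+t)$ under the density proportional to $t^{-3/2}\prod_jt/(t+u_j^2)$. The factors $t/(t+u_j^2)$ are increasing. By Chebyshev's association inequality, deleting those with $j\ge3$ can only lower the mean. With two factors left, $F$ becomes the divided difference of $v^{3/2}$, whose value at $v=u^2$ is
$$\frac{u_1u_2+(u_1+u_2)u}{(u_1+u_2)(u_1+u)(u_2+u)}.$$
Hence $F(1)/F(0)\ge e/(1+e)$, where $e=u_1u_2+u_1+u_2$. Since $e\ge\cos(\pi/5)+\cos(2\pi/5)>1$, we conclude that $\int_0^1K>0$.

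For small $a$, move the $m$ jumps of $\operatorname{sign}\mathsf U_s$ in $(0,1)$ by $O(a)$, so that the resulting $\pm1$-valued function $\chi_a$ has $\chi_a+a$ orthogonal to $\mathcal V$. The implicit function theorem allows this: up to nonzero column factors, the Jacobian is the Vandermonde matrix of the $u_j^2$.

The function $f\in\mathcal K_s$ with $f^{(s)}=\chi_a+a$ on $(0,1)$ satisfies $[f]_s^*\le1$. As $K$ vanishes at the $u_j$, (10) gives
$$(s-1)!\,f(0)=\int_0^1|K|+a\int_0^1K+O(a^2).$$
For small $a>0$ this exceeds $\int_0^1|K|=(s-1)!\,c_s$. So $c_s^*>c_s$. ∎

## 5. Conclusion and Perspectives

Under (H1)–(H3), the minimax quadratic error for the conditional hazard function is asymptotically $(c_sL\rho_n^s)^2$ at every order $s$. The censoring and the smoothness in time do not enter this value. Not knowing $s$ costs nothing, except at the even integers $s\ge4$, where it costs exactly the factor $(c_s^*/c_s)^2>1$.

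These results are asymptotic. The tuning sequences were chosen to keep the proofs short, and we make no claim about moderate sample sizes. We have not treated points without local symmetry or designs with exponentially decaying coordinates. We also do not know whether the same constants can be reached when $P$ is unknown and satisfies only (H1)–(H3).
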